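# The number of orderings required for scenario-agnostic specification of the Partial Ordering Continual Reassessment Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase I trials of drug combinations are often designed with the Partial Ordering Continual Reassessment Method (POCRM), which selects among pre-specified toxicity orderings. Chen and Mozgunov (2024) recommend a set of orderings that, whatever the true toxicities, contains one placing the maximum tolerated combination correctly. They found that six orderings achieve this on a $3\times3$ grid. We ask how many are needed in general. For two drugs with $r$ and $c$ levels, we prove that the minimum is exactly $\binom{r+c-2}{r-1}$, and we give an optimal set in closed form. For three drugs with $a\le b\le c$ levels, we prove that the minimum is within absolute constant factors of $\min(1,ab/c)\,M$, where $M$ is MacMahon's number of plane partitions in an $a\times b\times c$ box. When each drug has $n$ levels, the minimum lies between $M/12$ and $4M/3$. Exact values are also obtained for $2\times2\times n$ grids and for two-drug grids with excluded combinations.

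## 1 Introduction

A phase I combination trial looks for the maximum tolerated combination (MTC), whose toxicity probability equals a given target. Toxicity is assumed to increase with the dose of each drug, but this leaves many pairs of combinations unordered. The POCRM (Wages, Conaway and O'Quigley, 2011) handles this by fitting the Continual Reassessment Method under several complete orderings and using the best supported one for the next cohort.

The orderings have to be chosen before the trial. Wages and Conaway (2013) proposed six orderings for a two-drug grid of any size. Chen and Mozgunov (2024) showed that these can miss a scenario altogether: none of them puts exactly the less toxic combinations before the MTC. Their consistency conditions require some included ordering to do so. They classified the toxicity scenarios into finitely many *order-scenarios*, and called a specification *scenario-agnostic* if it covers all of them. Working from the full list of orderings of the $3\times3$ grid, they found that six well-chosen orderings are needed and suffice. They left open how to proceed when the full list is too long to produce, as happens with more agents.

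We are not aware of a formula or a sharp bound for the size of a scenario-agnostic set on larger grids. In combinatorial terms, the task is to cover the edges of a distributive lattice by maximal chains. Ferrari and Munarini (2012) counted these edges in the two-drug case. Duffus and Sands (2024) studied covers of distributive lattices by intervals, and Nagy and Patkós (2026) studied covers of short chains by maximal chains in the Boolean lattice. These works address different quantities from the one needed here.

In this work, the minimum is determined exactly for every two-drug grid, and up to absolute constants for every three-drug grid. The two-drug solution needs no list of orderings. The three-drug result shows that the difficulty is not only computational: with four levels of each drug, every scenario-agnostic set has more than $20{,}000$ orderings.

## 2 Motivating setting

Consider the $3\times3$ grid, and write $ij$ for level $i$ of drug A given with level $j$ of drug B. There are 42 complete orderings and 30 order-scenarios.

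Suppose that $31$ is the MTC. Then $11$ and $21$ are less toxic, while $32$ and $33$ are more toxic. The remaining four combinations can be split in six ways that respect monotonicity. An ordering has only one set of predecessors of $31$, so this corner alone calls for six orderings.

Now give level $i$ of drug A a *shift* $t_i$, and sort the combinations by $j+t_i$, breaking ties by $i$. The six shift vectors in Table 1 produce all six splits.

| Shifts | Ordering |
|---|---|
| $(0,0,0)$ | 11, 21, **31**, 12, 22, 32, 13, 23, 33 |
| $(0,0,1)$ | 11, 21, 12, 22, **31**, 13, 23, 32, 33 |
| $(0,0,2)$ | 11, 21, 12, 22, 13, 23, **31**, 32, 33 |
| $(0,1,1)$ | 11, 12, 21, **31**, 13, 22, 32, 23, 33 |
| $(0,1,2)$ | 11, 12, 21, 13, 22, **31**, 23, 32, 33 |
| $(0,2,2)$ | 11, 12, 13, 21, **31**, 22, 32, 23, 33 |

*Table 1: Shift orderings of the $3\times3$ grid, with the corner in bold.*

These orderings also cover the other 24 order-scenarios. For example, the second one covers Scenario 5 of Chen and Mozgunov (2024), in which $22$ is the MTC and $11,21,12$ lie below it.

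We show that a corner determines the minimum on every two-drug grid. With three drugs this is no longer true, even on the $2\times2\times2$ grid.

## 3 Background

### 3.1 Order-scenarios

Let $\mathcal P$ be a finite set of combinations, ordered componentwise. An *ordering* lists $\mathcal P$ in a way that respects this partial order. A *lower set* is a subset $I\subseteq\mathcal P$ that contains every combination below any of its members. Let $M$ be the number of lower sets, that is, the number of possible toxicity contours.

The following restates the notions of order-scenario and correct ordering group of Chen and Mozgunov (2024).

**Definition 1 (Order-scenarios and coverage).** An *order-scenario* is a pair $(I,x)$, where $I$ is a lower set and $x$ is a minimal element of $\mathcal P\setminus I$. An ordering *covers* $(I,x)$ if the combinations listed before $x$ are exactly those in $I$. We write $S(\mathcal P)$ for the smallest number of orderings that together cover all order-scenarios.

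Here $x$ is the MTC and $I$ is the set of less toxic combinations. Every such pair occurs: take an ordering that covers it and assign increasing toxicities along that ordering, with the target value at $x$. For grids we write $S(r,c)$, $S(a,b,c)$ and $M(a,b,c)$.

### 3.2 Classical results

Three published results are used.

*Dilworth's theorem* (Dilworth, 1950). The least number of chains covering a finite partially ordered set equals the largest size of an antichain.

*MacMahon's formula* (MacMahon, 1916). Summing over the lower sets of the $a\times b\times c$ grid,
$$\sum_I q^{|I|}=\prod_{i=1}^a\prod_{j=1}^b\frac{1-q^{i+j+c-1}}{1-q^{i+j-1}},\qquad\text{so that}\qquad M(a,b,c)=\prod_{i=1}^a\prod_{j=1}^b\frac{i+j+c-1}{i+j-1}.\tag{1}$$

*The Gelfand–Tsetlin formula* (see Cohn, Larsen and Propp, 1998). Consider triangular integer arrays whose $k$th row has $k$ entries and whose consecutive rows interlace. The number with longest row $\lambda_1\ge\dots\ge\lambda_n$ is $\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$.

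## 4 The number of orderings

Section 4.1 solves the two-drug case. Section 4.2 gives a formula for a general set of combinations, which is applied to $2\times2\times n$ grids in Section 4.3 and to all three-drug grids in Section 4.4. All proofs are in the Supplementary Materials, which follow the Discussion.

### 4.1 $r\times c$ dose-combination setting

**Definition 2 (Shift orderings).** Given integers $0=t_1\le t_2\le\dots\le t_r\le c-1$, the *shift ordering* $\mathcal O_t$ lists the combinations $(i,j)$ by increasing $j+t_i$, with ties broken by increasing $i$.

**Theorem 1 (Two drugs).** *The shift orderings cover all order-scenarios of the $r\times c$ grid, and no smaller set of orderings does. Hence*
$$S(r,c)=\binom{r+c-2}{r-1}.$$

Shifts between rows are familiar as working models for contour finding and for ordered patient groups (Wages, 2017; Horton, Wages and Conaway, 2019). Theorem 1 shows that, with the tie-breaking rule above, they give an optimal set of orderings.

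### 4.2 General sets of combinations

For a lower set $I$, let $\delta(I)$ be the number of minimal elements of $\mathcal P\setminus I$ minus the number of maximal elements of $I$. Call a family $\mathcal D$ of lower sets *closed* if it contains every lower set included in one of its members. Let $\partial\mathcal D$ be the set of order-scenarios $(I,x)$ with $I\in\mathcal D$ and $I\cup\{x\}\notin\mathcal D$. The next lemma is a standard consequence of Dilworth's theorem.

**Lemma 2 (Min–max formula).** *With the maxima taken over closed families,*
$$S(\mathcal P)=\max_{\mathcal D}|\partial\mathcal D|=\max_{\mathcal D}\sum_{I\in\mathcal D}\delta(I).$$

Trials often exclude combinations that are known to be too toxic or too weak. With two drugs, the maximisation can then still be avoided.

**Proposition 3 (Excluded combinations).** *Let $\mathcal P=\lambda\setminus\mu$, where $\mu\subseteq\lambda$ are lower sets of a two-drug grid. Then $S(\mathcal P)=\sum_I\max\{\delta(I),0\}$, where $I$ ranges over the lower sets of $\mathcal P$.*

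### 4.3 $2\times2\times n$ dose-combination setting

**Proposition 4 (Two drugs with two levels each).**
$$S(2,2,n)=\frac{n(n+1)(2n+1)}6+1+\left\lfloor\frac{(n-1)^2}{4}\right\rfloor .$$

The first term is the number of order-scenarios in which the corner $(2,2,1)$ is the MTC. The other terms show that, with three drugs, this corner no longer gives the exact answer.

### 4.4 General $a\times b\times c$ case

**Theorem 5 (Three drugs).** *Let $a\le b\le c$, and write $\ell=ab/c$, $S=S(a,b,c)$ and $M=M(a,b,c)$.*

1. *There is an absolute constant $\kappa>0$ such that*
$$\kappa\min(1,\ell)\,M\;\le\;S\;\le\;30\min(1,\ell)\,M.$$
2. *If $a=b=c$, then $M/12\le S\le 4M/3$.*
3. *Always $S\ge M(a,b,c-1)-M(a,b,c-2)$, where $M(a,b,0)=1$ and $M(a,b,-1)=0$. Moreover, $S/(\ell M)\to1$ as $\ell\to0$.*

On the $n\times n\times n$ grid, the proof shows that there are between $\tfrac27n^2M$ and $n^2M$ order-scenarios. Each ordering covers $n^3$ of them. Counting alone therefore places $S$ between orders $M/n$ and $n^2M$. Part 2 shows that the correct order is one ordering per contour.

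For the upper bounds, we put a weight of at least one on (almost) every order-scenario, so that inflow and outflow nearly cancel at a typical contour. For the lower bounds, we find many order-scenarios that have the same number of less toxic combinations in a suitable region. The weights are in the spirit of the $\mathfrak{sl}_2$ method of Proctor (1982) and the interlacing growth dynamics of Borodin and Ferrari (2014).

## 5 Ordering specification

For a full two-drug grid, the shift orderings can be written down directly. Table 2 compares their number with the length of the full list. In particular, no choice of six orderings covers a $3\times4$ grid.

| Grid | $2\times3$ | $3\times3$ | $3\times4$ | $4\times4$ | $5\times5$ |
|---|---|---|---|---|---|
| All orderings | 5 | 42 | 462 | 24,024 | 701,149,020 |
| Minimum $S$ | 3 | 6 | 10 | 20 | 70 |

*Table 2: Two drugs.*

For three drugs, Table 3 gives values from Proposition 4 and part 3 of Theorem 5. The $2\times2\times5$ grid has the dimensions of the combination-schedule trial of Mozgunov et al. (2022).

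| Grid | $2{\times}2{\times}2$ | $2{\times}2{\times}3$ | $2{\times}2{\times}4$ | $2{\times}2{\times}5$ | $3{\times}3{\times}3$ | $4{\times}4{\times}4$ |
|---|---|---|---|---|---|---|
| Contours $M$ | 20 | 50 | 105 | 196 | 980 | 232,848 |
| Minimum $S$ | 6 | 16 | 33 | 60 | $\ge155$ | $\ge22{,}932$ |

*Table 3: Three drugs.*

An optimal set for any $\mathcal P$ can be computed without listing the orderings. The proof of Lemma 2 reduces the task to a minimum chain cover of the order-scenarios, which is a bipartite matching problem (Fulkerson, 1956). On large three-drug grids, however, the optimal set is itself too large to be practical. Clinical knowledge must then be used to discard order-scenarios.

## 6 Discussion

This paper determines the cost of scenario-agnostic ordering specification, exactly for two drugs and up to constant factors for three. The results concern the coverage requirement only. The consistency conditions of Chen and Mozgunov (2024) also involve the toxicity skeleton. We make no claim that coverage alone gives consistency, or about operating characteristics in small samples.

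The constants in Theorem 5 have not been optimised, and the value of $\kappa$ given by the proof is very small. We do not know whether $S(n,n,n)/M(n,n,n)$ converges. The order of $S/M$ for four or more drugs is also open, since the telescoping identity behind our weights is specific to two-dimensional arrays of heights.

## Supplementary Materials

### A. Proof of Theorem 1

Each $\mathcal O_t$ respects the partial order because $t$ is non-decreasing. There are $\binom{r+c-2}{r-1}$ shift vectors.

Let $(I,x)$ be an order-scenario, and let $\lambda_i=\#\{j:(i,j)\in I\}$. Then $x=(p,\lambda_p+1)$ for some $p$, with $\lambda_p\le c-1$ and $\lambda_i>\lambda_p$ for $i<p$. The numbers $\nu_i=\lambda_i-\mathbb 1\{i<p\}$ are therefore non-increasing and lie in $[0,c-1]$. Hence $t_i=\nu_1-\nu_i$ is a shift vector.

Under $\mathcal O_t$, the sorting key of $x$ is $\nu_1+1$. So $(i,j)$ precedes $x$ exactly when $j+t_i\le\nu_1+\mathbb 1\{i<p\}$, that is, when $j\le\lambda_i$. Thus $\mathcal O_t$ covers $(I,x)$.

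Conversely, the order-scenarios with $x=(r,1)$ correspond to sequences $c\ge\lambda_1\ge\dots\ge\lambda_{r-1}\ge1$ with $\lambda_r=0$. There are $\binom{r+c-2}{r-1}$ of these, and an ordering covers only one. ∎

### B. Proofs of Lemma 2 and Propositions 3 and 4

**Proof of Lemma 2.** Write $(I,x)\prec(I',x')$ if $I\cup\{x\}\subseteq I'$. This is a strict partial order. A set of order-scenarios is covered by one ordering exactly when it is a chain, because any nested sequence of lower sets can be refined to one that adds a single combination at each step. By Dilworth's theorem, $S(\mathcal P)$ is the largest size of an antichain.

If $\mathcal D$ is closed, then $\partial\mathcal D$ is an antichain. Indeed, $I\cup\{x\}\subseteq I'\in\mathcal D$ would force $I\cup\{x\}\in\mathcal D$. Conversely, given an antichain, let $\mathcal D$ consist of the lower sets contained in $I$ for some member $(I,x)$. Then every member lies in $\partial\mathcal D$.

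Finally, $\sum_{I\in\mathcal D}\delta(I)$ counts the order-scenarios with $I\in\mathcal D$, minus those with $I\cup\{x\}\in\mathcal D$. This difference is $|\partial\mathcal D|$. ∎

**Proof of Proposition 3.** The map $I\mapsto\nu=I\cup\mu$ identifies lower sets of $\mathcal P$ with Young diagrams $\mu\subseteq\nu\subseteq\lambda$. In the infinite quadrant, every Young diagram has one more addable cell than removable cells. Hence
$$\delta(I)=1-\#\{\text{addable cells of }\nu\text{ outside }\lambda\}+\#\{\text{removable cells of }\nu\text{ inside }\mu\}.$$
As $\nu$ grows within $\lambda$, the first count cannot decrease and the second cannot increase. So $\{I:\delta(I)>0\}$ is closed, and it attains the maximum in Lemma 2. ∎

**Proof of Proposition 4.** A lower set is given by four heights $(p,q,q',z)$ with $n\ge p\ge\max(q,q')$ and $\min(q,q')\ge z\ge0$. Counting the heights that can be raised or lowered by one gives
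$$\delta=\mathbb 1\{z=0\}-\mathbb 1\{p=n\}+\mathbb 1\{q=q'=z\}-\mathbb 1\{p=q=q'\}.$$
There are three classes of lower sets.

- If $z=0$ and $p<n$, then $\delta\ge0$. The total over this class is $\sum_{p=0}^{n-1}(p+1)^2$, since the last two indicators each contribute $n$.
- If $p=n$, the only positive value is $\delta(n,0,0,0)=1$.
- If $z>0$ and $p<n$, the non-zero values are $+1$ at $(p,m,m,m)$ with $1\le m<p<n$, and $-1$ at $(m,m,m,z)$ with $1\le z<m<n$. For each $m$ there are $n-1-m$ sets of the first kind and $m-1$ of the second.

Given a closed family, let $m_0$ be the largest $m$ for which it contains a set of the first kind, with $m_0=0$ if there is none. The family contains all sets of the second kind with $m\le m_0$. So the third class contributes at most $\sum_{m=1}^{m_0}(n-2m)$.

For each $0\le m_0\le n-1$, the closed family
$$\{z=0,\ p<n\}\cup\{(n,0,0,0)\}\cup\{p<n,\ \max(q,q')\le m_0\}$$
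attains the bounds for all three classes. The maximum of $\sum_{m=1}^{m_0}(n-2m)$ is $\lfloor(n-1)^2/4\rfloor$, and Lemma 2 completes the proof. ∎

### C. Two general bounds

From now on, probabilities and moments refer to a uniformly chosen lower set $I$. For weights $f\ge0$ on the order-scenarios, define
$$\operatorname{div}f(I)=\sum_{x\text{ minimal in }\mathcal P\setminus I}f(I,x)-\sum_{x\text{ maximal in }I}f(I\setminus\{x\},x).$$

**Lemma 6 (Upper bound).** $S(\mathcal P)\le\tfrac12M\,\mathbb E|\operatorname{div}f|+\#\{(I,x):f(I,x)<1\}$.

*Proof.* For closed $\mathcal D$, the total weight of $\partial\mathcal D$ equals $\sum_{I\in\mathcal D}\operatorname{div}f(I)$. Since $\operatorname{div}f$ sums to zero over all lower sets, this is at most $\frac12\sum_I|\operatorname{div}f(I)|$. Apply Lemma 2. ∎

**Lemma 7 (Lower bound).** *Let $Q\subseteq\mathcal P$ and $F(I)=|I\cap Q|$. Let $A(I)$ be the number of order-scenarios $(I,x)$ with $x\in Q$, and suppose that $A\le A^*$. Then*
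$$\left(\frac{S(\mathcal P)}{M}\right)^2\ge\frac{(\mathbb EA)^3}{A^*(12\operatorname{Var}F+1)}.$$

*Proof.* Put $p=S(\mathcal P)/M$. For each integer $t$, the family $\{F\le t\}$ is closed, so Lemma 2 gives $\mathbb E[A\,\mathbb 1\{F=t\}]\le p$.

Let $U$ be independent of $I$ and uniform on $[-\frac12,\frac12]$. The measure $B\mapsto\mathbb E[A\,\mathbb 1\{F+U\in B\}]$ has total mass $\mathbb EA$ and density at most $p$. Its second moment about $\mathbb EF$ is therefore at least $(\mathbb EA)^3/(12p^2)$, the value for constant density $p$ on an interval centred at $\mathbb EF$. The same moment is at most $A^*(\operatorname{Var}F+\frac1{12})$. ∎

### D. A random lower set for three drugs

In this section $a,b,c$ are arbitrary positive integers. Encode $I$ by the array
$$\rho(j,h)=\#\{i:(i,j,h)\in I\},\qquad 1\le j\le b,\quad 1\le h\le c.$$
Its entries lie in $[0,a]$ and are non-increasing in both arguments. Set $\rho=a$ when $j=0$ or $h=0$, and $\rho=0$ when $j=b+1$ or $h=c+1$. The room above and below the entry in cell $(j,h)$ is
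$$u=\min\{\rho(j-1,h),\rho(j,h-1)\}-\rho(j,h),\qquad v=\rho(j,h)-\max\{\rho(j+1,h),\rho(j,h+1)\}.$$
Put $g=u+v$. The order-scenarios $(I,x)$ correspond to the cells with $u\ge1$, through $x=(\rho(j,h)+1,j,h)$.

Let $L=b+c$. For $1\le k\le L-1$, *diagonal $k$* consists of the cells with $b-j+h=k$. A combination $(i,j,h)$ is said to lie on the diagonal of its cell. Let $W_k$ be the sum of $\rho$ over diagonal $k$, with $W_0=W_L=0$. Define
$$X_k=W_k-W_{k-1}+a\,\mathbb 1\{k>b\}\quad(1\le k\le L),\qquad K=\frac{abc(a+b+c)}{L(L^2-1)}.$$

The identities below are classical in nature. The reflection used in the proof is the involution of Bender and Knuth (1972), and the telescoping sums are those of piecewise-linear toggling (Einstein and Propp, 2021). We include the proofs.

**Lemma 8 (Moments).**

1. *The sum of $u-v$ over diagonal $k$ equals $X_{k+1}-X_k$.*
2. *The variables $X_1,\dots,X_L$ are exchangeable and have sum $ac$. For real $t_m$ with mean $\bar t$, $\operatorname{Var}\sum_mt_mX_m=K\sum_m(t_m-\bar t)^2$. Also $\operatorname{Var}|I|=abc(a+b+c)/12$.*
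3. *In each cell, $\mathbb Eg=2\,\mathbb Eu$ and $\mathbb P(u\ge1)=\mathbb E[g/(g+1)]$. The sum of $\mathbb E[g(g+2)]$ over any diagonal is $6K$.*
4. *For each $h$, $\sum_{j=1}^b\mathbb Eu(j,h)=ab/L$.*
5. *For $k\le c$, the number $Y_k$ of combinations on diagonal $k$ that are outside $I$ has mean $kab/L$ and variance at most $kK$.*
6. *For $d\ge0$, $\mathbb E\binom{Y_1}{d}=\binom ad\,b^{(d)}/(b+c)^{(d)}$, where $y^{(d)}=y(y+1)\cdots(y+d-1)$.*

*Proof.* (1) For consecutive cells $(j,h)$ and $(j+1,h+1)$, the maximum in the first $v$ and the minimum in the second $u$ add up to $\rho(j+1,h)+\rho(j,h+1)$. At each end of the diagonal, the remaining minimum or maximum is the adjacent entry of the array. The exceptions are the cell $(1,1)$, where it is $a$, and the cell $(b,c)$, where it is $0$. The sum is therefore
$$W_{k-1}-2W_k+W_{k+1}+a\,\mathbb 1\{k=b\}=X_{k+1}-X_k.$$

(2) Given the entries off diagonal $k$, the values $g$ on it are fixed. The values $v$ on it are then independent and uniform on $\{0,\dots,g\}$. Hence replacing $\rho$ by $\rho+u-v$ throughout this diagonal preserves the distribution. By (1), this swaps $X_k$ and $X_{k+1}$, so the $X_m$ are exchangeable. Their sum is $ac$ by telescoping.

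It follows that $\operatorname{Var}\sum t_mX_m=K_0\sum(t_m-\bar t)^2$ for some constant $K_0$. Since $|I|=\sum_m(L-m)X_m+\text{const}$, we have $\operatorname{Var}|I|=K_0L(L^2-1)/12$. On the other hand, taking second cumulants in MacMahon's formula gives
$$\operatorname{Var}|I|=\sum_{i=1}^a\sum_{j=1}^b\frac{(i+j+c-1)^2-(i+j-1)^2}{12}=\frac{abc(a+b+c)}{12}.$$
Thus $K_0=K$.

(3) The first two statements follow from the conditional uniformity. Conditionally, the terms $u-v$ on a diagonal are independent, with mean zero and variance $g(g+2)/3$. By (1) and (2), the second moment of their sum is $2K$.

(4) For $h=1$, the sum of $u$ telescopes to $a-\rho(b,1)=a-X_1$, which has mean $ab/L$. For $h\ge2$, put $e_j=\rho(j,h-1)-\rho(j,h)$. Then $u(1,h)=e_1$ and $v(b,h-1)=e_b$, while
$$u(j,h)-v(j-1,h-1)=e_j-e_{j-1}\qquad(2\le j\le b).$$
Hence $\sum_ju(j,h)=\sum_jv(j,h-1)$. Since $\mathbb Eu=\mathbb Ev$ in each cell, induction on $h$ applies.

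(5) For $k\le c$, diagonal $k$ has $\min(k,b)$ cells. So $Y_k=a\min(k,b)-W_k=\sum_{m\le k}(a-X_m)$, and (2) applies.

(6) By exchangeability, $Y_1=a-X_1$ has the same law as $a-X_L=\rho(1,c)$. List diagonal $k$ by increasing $h$. Put $\max(k-b,0)$ copies of $a$ before it and $\max(k-c,0)$ zeros after it.

This identifies the arrays having $\rho(1,c)=y$ with the interlacing triangular arrays whose longest row consists of $c-1$ copies of $a$, then $y$, then $b-1$ zeros. By the Gelfand–Tsetlin formula, their number is proportional, as a function of $y$, to
$$\binom{y+b-1}{y}\binom{a-y+c-1}{a-y}.$$
So $Y_1$ is beta-binomial with $a$ trials and shape parameters $b,c$. This law has the stated factorial moments. ∎

**Lemma 9 (Weights).** *Let $w_0,\dots,w_L\ge0$, with $w_0=w_L=0$. There are weights $f\ge0$ such that $f(I,x)\ge w_k$ whenever $x$ lies on diagonal $k$, and*
$$\mathbb E(\operatorname{div}f)^2=K\sum_{m=1}^L(w_m-w_{m-1})^2.$$

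*Proof.* Put $f(I,x)=w_k\,u(v+1)$, with $u$ and $v$ evaluated for $I$ in the cell of $x$. As $u\ge1$, this is at least $w_k$. Each cell on diagonal $k$ contributes
$$w_k\{u(v+1)-(u+1)v\}=w_k(u-v)$$
to $\operatorname{div}f(I)$. By Lemma 8(1), $\operatorname{div}f=\sum_m(w_{m-1}-w_m)X_m$. These coefficients sum to zero, so the mean is zero and Lemma 8(2) gives the second moment. ∎

### E. Proof of Theorem 5

Now let $a\le b\le c$, so that $\ell\le a$. We also use Section D with the first two drugs exchanged. In that version the diagonals are indexed by $a-i+h$, and we write $L'=a+c$, $K'$ and $Y'_k$. Since
$$K=\frac{ab}{L}\cdot\frac{c}{L-1}\cdot\frac{a+L}{L+1},$$
and similarly for $K'$, both $K$ and $K'$ are at most $2\ell$.

By (1), the ratio $q_c=M(a,b,c-1)/M(a,b,c)$ equals $\prod_{i,j}\{1-1/(i+j+c-1)\}$. Therefore $q_{c-1}\le q_c$ and
$$e^{-\ell}\le q_c\le e^{-ab/(a+b+c)}\le e^{-\ell/3}.\tag{2}$$

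**Step 1: The corner bound and part 3.** The order-scenarios with $x=(a,b,1)$ correspond to lower sets that contain $(a,b,1)$ but not $(a,b,2)$. There are $M(a,b,c-1)-M(a,b,c-2)$ of these, and each needs its own ordering. Thus
$$S/M\ge q_c(1-q_{c-1})\ge e^{-\ell}\bigl(1-e^{-ab/(a+b+c)}\bigr).\tag{3}$$

Next, take $w_1=\dots=w_{L-1}=1$ in Lemma 9. Then $\operatorname{div}f$ is integer-valued with second moment $2K$, so $\mathbb E|\operatorname{div}f|\le\min(2K,\sqrt{2K})$. Lemma 6 gives
$$S/M\le\min\bigl(K,\sqrt{K/2}\bigr).\tag{4}$$

Since $1/c\le a/c\le b/c\le\ell$, both (3) and (4) are $\ell(1+O(\ell))$ as $\ell\to0$. This proves part 3. Moreover, (3) gives the lower bound of part 1 for $\ell<8$, and (4) gives its upper bound for $\ell\le100$.

**Step 2: Part 2.** Let $a=b=c=n$. The case $n=1$ has $S=1$ and $M=2$, so assume $n\ge2$.

Apply Lemma 9 with $w_k=\min(k,2n-k)$, once with each drug in the role of the first, and add the three weight functions. An order-scenario with $x=(i,j,h)$ receives weight at least
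$$3n-|j-h|-|i-h|-|i-j|\ge n+2.$$
Each of the three divergences has second moment
$$2nK=\frac{3n^4}{4n^2-1}\le\tfrac34(n+2)^2.$$
After dividing the weights by $n+2$, Lemma 6 gives $S/M\le3\sqrt3/4<4/3$.

For the lower bound, use Lemma 7 with $Q=\mathcal P$. For any set of cells, Lemma 8(3) and the Cauchy–Schwarz inequality give
$$\sum\mathbb P(u\ge1)=\sum\mathbb E\frac g{g+1}\ge\frac{\left(\sum\mathbb Eg\right)^2}{\sum\mathbb E[g(g+1)]}.\tag{5}$$
Over all cells, Lemma 8(3) and 8(4) give $\sum\mathbb Eg=n^2$ and
$$\sum\mathbb E[g(g+2)]=6K(2n-1)=\frac{9n^3}{2n+1}\le\tfrac92n^2.$$
Hence $\mathbb EA\ge\frac27n^2$. We also have $A\le n^2$ and $\operatorname{Var}|I|=n^4/4$. Lemma 7 yields
$$S/M\ge(2/7)^{3/2}(3+n^{-4})^{-1/2}>1/12.$$

**Step 3: The upper bound for $\ell>100$.** Let $s=\lfloor\ell/100\rfloor$, so that $s\ge\ell/200$ and $2s\le a$. Apply Lemma 9 with $w_k=\min\{1,k/s,(L-k)/s\}$. Apply it again with the first two drugs exchanged and $L'$ in place of $L$. Let $f$ be the sum of the two weight functions. Each divergence has second moment at most $2\ell\cdot2/s\le800$, so
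$$\tfrac12\mathbb E|\operatorname{div}f|\le\sqrt{800}<29.$$
By Lemma 6, it suffices to show that at most $M$ order-scenarios have $f<1$.

Suppose that $f(I,x)<1$, with $x=(i,j,h)$. Then
$$\min(b-j+h,\;c+j-h)<s\qquad\text{and}\qquad\min(a-i+h,\;c+i-h)<s.$$
In either minimum, a first entry below $s$ forces $h<s$, and a second entry below $s$ forces $h>c-s$. These cannot both hold. So $x$ belongs to
$$Q_1=\{i>a-s,\ j>b-s\}\qquad\text{or}\qquad Q_2=\{i\le s,\ j\le s\}.$$
Reversing all three axes and taking complements shows that $Q_1$ and $Q_2$ account for equally many order-scenarios.

A lower set has at most $s^2$ maximal elements in $Q_1$. It has none unless it contains $x_0=(a-s+1,b-s+1,1)$. The number of order-scenarios with $f<1$ is therefore at most $2s^2M\,\mathbb P(x_0\in I)$.

To bound this probability, note that $I$ is determined by the pair
$$I^-=\{(i,j,h):(i,j,h+1)\in I\},\qquad\Lambda=\{(i,j):(i,j,1)\notin I\}.$$
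Here $I^-$ is a lower set of the $a\times b\times(c-1)$ grid. Put
$$Z_1=\#\{i:(i,b,1)\notin I^-\},\qquad Z_2=\#\{j:(a,j,1)\notin I^-\}.$$
Seen from the corner $(a,b)$, the set $\Lambda$ is a Young diagram inside a $Z_1\times Z_2$ rectangle. If $x_0\in I$, its Durfee square has side $d<s$. By Frobenius coordinates, the number of such diagrams is
$$\sum_{d<s}\binom{Z_1}{d}\binom{Z_2}{d}\le40^{2s}\,(41/40)^{Z_1+Z_2}.$$

Let $\mathbb E^-$ denote the average over uniformly chosen $I^-$, and let $\tau=(41/40)^2-1<0.051$. Lemma 8(6) for the smaller grid gives
$$\mathbb E^-(1+\tau)^{Z_1}\le\sum_{d\ge0}\Bigl(\frac{\tau a}{c}\Bigr)^d\frac{b^{(d)}}{d!}=\Bigl(1-\frac{\tau a}{c}\Bigr)^{-b}\le e^{2\tau\ell}.$$
The same bound holds for $Z_2$, with $a$ and $b$ exchanged. By the Cauchy–Schwarz inequality and (2),
$$\mathbb P(x_0\in I)\le q_c\,40^{2s}e^{2\tau\ell}\le\exp\{(-\tfrac13+0.074+0.102)\ell\}\le e^{-\ell/7}.$$
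For $\ell>100$ we have $2s^2e^{-\ell/7}<1$. Thus $S\le30M$.

**Step 4: The lower bound for $\ell\ge8$.** Put
$$H=\lfloor\ell/8\rfloor,\qquad T=\lceil1200\ell\rceil,\qquad k_0=T+2H.$$
Then $H\ge\ell/16$ and $k_0\le1201\ell$. Let $\mathcal C$ be the set of cells on diagonals $k\le k_0$. We claim that
$$\sum_{\mathcal C}\mathbb Eu\ge H\ell/4.\tag{6}$$

If $b\le T+H$, every cell with $h\le H$ lies in $\mathcal C$. Then (6) follows from Lemma 8(4), because $ab/L\ge\ell/2$.

Otherwise, let $j_0=b-T$ and $Z=a-\rho(j_0,H)$. The cells with $j>j_0$ and $h\le H$ lie in $\mathcal C$. For $h\le H$,
$$\sum_{j\le j_0}u(j,h)\le\sum_{j\le j_0}\{\rho(j-1,h)-\rho(j,h)\}=a-\rho(j_0,h)\le Z.$$
By Lemma 8(4), it is enough to prove that $\mathbb EZ\le\ell/4$. We use the two families of diagonals in turn.

First, the cells $(j_0+e,H+e)$, for $0\le e\le T$, lie on diagonal $T+H<b\le c$. Each has $a-\rho\ge Z$, so $(T+1)Z\le Y_{T+H}$. Since $T+H\le2T$, Lemma 8(5) gives
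$$\mathbb EZ^2\le\frac{4T^2\ell^2+4T\ell}{T^2}\le9\ell^2.$$

Second, if $Z\ge H$, then $(a-H+1,j_0,H)\notin I$. Hence the $H(T+1)$ combinations
$$(a-H+1+e,\;j,\;H+e),\qquad0\le e<H,\quad j_0\le j\le b,$$
are all outside $I$. They satisfy $a-i+h=2H-1\le c$, so $Y'_{2H-1}\ge H(T+1)$. By Lemma 8(5), $\mathbb EY'_{2H-1}\le2H\ell$. Markov's inequality then gives $\mathbb P(Z\ge H)\le1/600$.

Combining the two estimates,
$$\mathbb EZ\le H+\{\mathbb EZ^2\;\mathbb P(Z\ge H)\}^{1/2}\le\frac\ell8+\frac{3\ell}{\sqrt{600}}<\frac\ell4.$$
This proves (6).

Finally, apply Lemma 7 with $Q$ the set of combinations whose cells lie in $\mathcal C$. By (6) and Lemma 8(3),
$$\sum_{\mathcal C}\mathbb Eg\ge\ell^2/32,\qquad\sum_{\mathcal C}\mathbb E[g(g+1)]\le6Kk_0\le12\ell k_0.$$
So (5) gives $\mathbb EA\ge\gamma\ell^2$ for an absolute constant $\gamma>0$. Diagonal $k$ has at most $k$ cells, so $A\le k_0^2$.

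With $k_1=\min(k_0,L-1)$, we have
$$F=\sum_{k\le k_1}W_k=\sum_{m\le k_1}(k_1+1-m)X_m+\text{const}.$$
Lemma 8(2) gives $\operatorname{Var}F\le2\ell k_0^3$. Therefore
$$\left(\frac SM\right)^2\ge\frac{\gamma^3\ell^6}{k_0^2(24\ell k_0^3+1)}.$$
As $k_0\le1201\ell$, the right-hand side is at least a positive absolute constant. Together with Steps 1 and 3, this proves part 1. ∎
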